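# Self-Targeting Candidates in Any Dimension: Polynomial Mixing from Every Starting Point for Well-Scaled κ-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stramer and Tweedie (1999) showed that, in one dimension, a Metropolis-Hastings algorithm whose candidate is shaped by the target $\pi$ can be uniformly ergodic. We give such a candidate on $\mathbb R^d$, using one evaluation of $\pi$ per step, and bound its mixing time uniformly over starting points. Suppose that $\pi^{-1/(d+1)}$ is convex, as it is for all log-concave densities and for the Cauchy density. With suitable affine coordinates and tuning, $O((d^{5/2}+d^2\log(1/\varepsilon))\log(d+1))$ steps bring the chain within $\varepsilon$ of $\pi$ from every point where $\pi>0$. No smoothness is needed. A weaker polynomial bound holds if $\pi^{-1/(d+\nu)}$ is convex for a fixed $0<\nu<1$. The exponent $5/2$ is sharp for this algorithm and tuning. On a centred cube, the factor $d^2$ is optimal up to logarithms among all candidates that are symmetric about the line through the origin and the current point.

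**Keywords:** Metropolis-Hastings algorithms, Markov chain Monte Carlo, uniform ergodicity, mixing times, log-concave densities, heavy tails, conductance

**AMS Subject Classification:** 60J05, 60J22, 65C05, 52A23

## 1. Introduction

Metropolis-Hastings (M-H) algorithms simulate from a density $\pi$ whose normalising constant is unknown, and anyone who uses one must decide how long it takes to forget its starting point. The strongest guarantee of this kind is uniform ergodicity, under which one run length serves for all starting points (Mengersen and Tweedie (1996)). In high dimensions this is useful only if the run length grows moderately with the dimension.

In this paper we construct an M-H algorithm on $\mathbb R^d$ whose run length is polynomial in $d$ for every suitably scaled target in a class defined by convexity alone. The class allows light tails, polynomial tails and supports with corners.

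We work on $\mathsf X=\{x\in\mathbb R^d:\pi(x)>0\}$, and all sets and functions are Borel. A candidate $y$ drawn from a density $q(x,\cdot)$ is accepted with probability

$$\alpha(x,y)=\min\Big\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\Big\},\tag{1}$$

which is read as zero for $y\notin\mathsf X$. For the resulting transition law $P$ and $0<\varepsilon\le1/2$, put

$$t_{\rm mix}(\varepsilon)=\min\Big\{k:\ \sup_{x\in\mathsf X}\sup_A|P^k(x,A)-\pi(A)|\le\varepsilon\Big\}.\tag{2}$$

The chain is uniformly ergodic exactly when $t_{\rm mix}(1/4)<\infty$.

Stramer and Tweedie (1999) introduced *self-targeting* candidates, whose mean and variance depend on $\pi$ so that a distant chain is sent straight back to the centre. Their Theorems 4.1, 5.1 and 5.2 give uniform ergodicity on $\mathbb R$ for tails of the form $\exp(-a|x|^\beta)$, and they also treat polynomial tails with exponent above 3. They give no rate, and they only sketch the case $d>1$.

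Later work has gone in two directions. The first is qualitative. By mapping $\mathbb R^d$ to a sphere or a ball, uniformly ergodic algorithms have been found for tails of order $|x|^{-2d}$ (Yang *et al.* (2024)), of order $|x|^{-d-1}$ (Grazzi *et al.* (2026)), and of order $|x|^{-d-\nu}$ for any $\nu>0$ (Brešar and Mijatović (2026)). These results do not bound (2) polynomially in $d$.

The second direction is quantitative, but gives up uniformity in the starting point. Following Borell (1975), call $\pi$ *κ-concave*, with $\kappa=-1/\nu$, if $\pi^{-1/(d+\nu)}$ is convex. The class grows as $\nu$ decreases. At $\nu=1$ it already contains all log-concave densities and all $t$ densities with at least one degree of freedom.

Chandrasekaran *et al.* (2009) sample from heavy-tailed densities of this type at a cost polynomial in $1/\varepsilon$. Milinanni *et al.* (2026) treat smooth targets with $\kappa>-1$ from a warm start, that is, an initial law bounded by a controlled multiple of $\pi$. Their bound is $O(d^2\log d)$ when $|\kappa|=O(1/d)$, and has exponent above 3 for fixed $\kappa<0$; both exponents fall by one for certain radial targets. Brešar and Mijatović (2026) obtain order $d^3$ for $t$ targets, with a factor depending on the starting point.

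On convex bodies, hit-and-run mixes from any interior point, with bounds that diverge at the boundary (Lovász and Vempala (2006), Kook and Vempala (2026a)). Kook and Vempala (2026b) sample near-isotropic log-concave densities with about $d^{5/2}$ evaluations, by annealing through a sequence of targets from a chosen initial law. We know of no earlier M-H algorithm with a polynomial bound on (2) for all isotropic log-concave targets.

Our candidate is as follows. Fix $0<\nu\le1$ and $h>0$, and write

$$n=d+1,\qquad \eta=d+\nu,\qquad V(x)=h\,\pi(x)^{-1/\eta}\in(0,\infty].\tag{3}$$

The normalising constant of $\pi$ is absorbed in $h$. From $x$, draw $T$ from the gamma law with shape $\eta$ and rate $V(x)$. Let $T'$ be the square root of a noncentral $\chi^2$ variable with $\nu$ degrees of freedom and noncentrality $T^2$. When $\nu=1$ this is just $T'=|T+Z_0|$ with $Z_0\sim N(0,1)$. With an independent $Z\sim N(0,I_d)$, propose

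$$Y=\frac{Tx+Z}{T'}.\tag{4}$$

Given $T$ and $T'$, this is a normal candidate whose mean is a multiple of $x$, as in equation (8) of Stramer and Tweedie (1999). Where $T$ is large it makes local moves, of size proportional to $\pi(x)^{-1/\eta}$. Where $T$ and $Tx$ are small it is nearly an independent $t$ candidate.

One may use (1) with the density $q$ of $Y$. It is cheaper to accept with probability

$$\min\{1,\ \exp(TV(x)-T'V(Y))\}.\tag{5}$$

All our results hold for both rules, and $P$ denotes either chain.

The main result is Theorem 4.1. Combined with the recent proof of the Kannan-Lovász-Simonovits (KLS) conjecture, it shows that if $\nu=1$ and $V$ is convex, then $h$ and the affine coordinates can be chosen so that

$$t_{\rm mix}(\varepsilon)\le C\big(d^{5/2}+d^2\log(1/\varepsilon)\big)\log(d+1).\tag{6}$$

For log-concave $\pi$, a fixed multiple of isotropic position will do (Theorem 6.1). Thus one reversible chain, from its worst starting point, matches the exponent obtained by annealing, and does so for tails as heavy as Cauchy. The cost of finding the coordinates is not counted. Section 5 treats still heavier tails, and Section 7 gives lower bounds for both terms of (6).

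The proofs view (4) as a random walk on a cone in $\mathbb R^{d+1}$. This lifting is a form of the ratio-of-uniforms method (Kinderman and Monahan (1977)). Its convexity properties are known (Bobkov (2010)), and Karawatzki *et al.* (2005) combined it with hit-and-run. The move also resembles the stretch move of Goodman and Weare (2010). What we add is the observation that subadditivity bounds the acceptance probability below at *every* point of the cone, and its consequences for (2).

Throughout, $c$ and $C$ are positive absolute constants, and $c_\nu,C_\nu$ depend only on $\nu$. Their values may change from line to line.

## 2. Starting in a Corner: An Example

Let $\pi$ be uniform on the cube $[-w_d,w_d]^d$, where $w_d^2=2\log(8d)$, and start at a vertex $x$. A candidate $N(x,s^2I)$ lands in the cube with probability at most $2^{-d}$, whatever the value of $s$. The random walk algorithm therefore has $t_{\rm mix}(1/4)\ge\frac34 2^d$, even if $s$ depends on $x$.

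Now use (4) with $\nu=1$ and $V=1$ on the cube. The vector $Z$ lies in the cube with probability at least $3/4$. If it does, and if $1\le Z_0\le2$, then

$$Y=\frac{T}{T+Z_0}\,x+\frac{Z_0}{T+Z_0}\cdot\frac{Z}{Z_0}$$

is a convex combination of two points of the cube. Rule (5) accepts it with probability $e^{-Z_0}\ge e^{-2}$. The chain therefore moves with probability bounded below, independently of $x$ and $d$. Since $T$ is of order $d$, each coordinate moves by about $1/d$. Theorem 4.1 will show that (6) holds for this target.

## 3. Linking the Chain to a Random Walk on a Cone

Let $H=\mathbb R^d\times(0,\infty)$, with points $p=(z,t)$. Write $\tilde x=(x,1)$, and for $A\subseteq\mathbb R^d$ let $\hat A=\{t\tilde x:x\in A,\ t>0\}$. Define

$$N_V(p)=tV(z/t),\qquad m_V(dp)=t^{\nu-1}e^{-N_V(p)}\,dp.\tag{7}$$

The substitution $p=t\tilde x$, $dp=t^d\,dx\,dt$ gives $m_V(H)=\Gamma(\eta)\int V^{-\eta}$. It also shows that under $m_V/m_V(H)$ the point $z/t$ has law $\pi$, and that $N_V(p)$ is an independent gamma variable with shape $\eta$ and rate 1.

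The density of $T'$ given $T=t$ is

$$f_\nu(t,t')=t'^{\,\nu-1}e^{-(t^2+t'^2)/2}F(tt'),\qquad F(u)=u^{1-\nu/2}I_{\nu/2-1}(u),\tag{8}$$

where $I_{\nu/2-1}$ is the modified Bessel function. The function $F$ is a power series in $u^2$ with positive coefficients. With $\phi$ the $N(0,I_d)$ density, the kernel

$$g(p,p')=t^{\nu-1}\phi(z'-z)f_\nu(t,t')$$

is symmetric. Put

$$J_V(x,y)=\int_0^\infty\!\!\int_0^\infty\min\{e^{-tV(x)},e^{-t'V(y)}\}\,g(t\tilde x,t'\tilde y)\,(tt')^d\,dt\,dt'.\tag{9}$$

We write $J_V(A,B)$ for its integral over $A\times B$. This equals the integral of $\min\{e^{-N_V(p)},e^{-N_V(p')}\}g(p,p')$ over $\hat A\times\hat B$.

THEOREM 3.1. *The chain $P$ is reversible with respect to $\pi$, and for every $x\in\mathsf X$*

$$P(x,dy)\ge\frac{V(x)^\eta}{\Gamma(\eta)}J_V(x,y)\,dy.\tag{10}$$

*The kernel $J_V$ is symmetric and positive semidefinite, and $J_V\ge J_W$ whenever $V\le W$.*

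**Proof:** Symmetry and monotonicity are clear from (9). Given $T=t$, the pair $(Tx+Z,T')$ has density $t^{1-\nu}g(t\tilde x,\cdot)$. Hence

$$q(x,y)=\frac{V(x)^\eta}{\Gamma(\eta)}\iint e^{-tV(x)}g(t\tilde x,t'\tilde y)(tt')^d\,dt\,dt'.$$

Inserting (5) under the integral shows that the accepted moves of that rule are given exactly by the right side of (10). Since $\pi\propto V^{-\eta}$, this chain is reversible. Rule (1) is reversible by construction. It satisfies (10) because the minimum of two integrals is at least the integral of the minimum.

Finally, each of

$$\min\{e^{-N_V(p)},e^{-N_V(p')}\},\qquad\phi(z'-z),\qquad F(tt')$$

is a nonnegative mixture of kernels of the form $u(p)u(p')$. For the first use level sets, for the second write $\phi$ as a convolution square, and for the third use the power series. The same is then true of their product, so $\iint f(x)f(y)J_V(x,y)\,dx\,dy\ge0$ for bounded $f$. ■

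Uniform ergodicity itself follows at once, without convexity or continuity.

THEOREM 3.2. *If $\pi(x)(1+|x|)^{d+\nu}$ is bounded, then $P$ is uniformly ergodic for every $h>0$.*

**Proof:** There is a $D<\infty$ with $V(x)\ge|\tilde x|/D$, so $|p|\le D$ on $\{N_V\le1\}$. For $p,p'$ in this set, $g(p,p')\ge\delta(tt')^{\nu-1}$ for some $\delta>0$. Bounding the minimum in (9) below by the product gives

$$J_V(x,y)\ge\delta\Big(\int_0^1u^{\eta-1}e^{-u}du\Big)^2V(x)^{-\eta}V(y)^{-\eta}.$$

By (10), $P(x,\cdot)\ge\delta'\pi$ for some $\delta'>0$ and all $x\in\mathsf X$. ■

With $d=\nu=1$ this covers every bounded density in the exponential and polynomial classes of Stramer and Tweedie (1999). The tail condition is that of Brešar and Mijatović (2026).

The constant $\delta'$ is very small, and to do better we use conductance. The next lemma is the spectral profile argument of Goel *et al.* (2006). Positivity replaces laziness, as in Baxendale (2005).

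LEMMA 3.3. *Let $\omega>0$ be nonincreasing on $(0,1/2]$, and suppose that*

$$J_V(A,A^c)\ge m_V(H)\,\pi(A)\,\omega(\pi(A))\qquad\text{whenever }0<\pi(A)\le1/2.$$

*If $f$ is a bounded probability density with respect to $\pi$, and $v=\operatorname{Var}_\pi f>0$, then*

$$\operatorname{Var}_\pi(Pf)\le v\Big(1-\tfrac14\,\omega\big(\min\{4/v,1/2\}\big)^2\Big).$$

**Proof:** Put $j=J_V/m_V(H)$, so that $\pi(x)P(x,dy)\ge j(x,y)\,dy$ by (10). Let

$$\bar\jmath(x)=\int j(x,y)\,dy\le\pi(x),\qquad \mathcal E(f)=\tfrac12\iint(f(x)-f(y))^2j(x,y)\,dx\,dy.$$

The Markov operator $\mathsf K$ with density $j(x,y)/\bar\jmath(x)$ is self-adjoint on $L^2(\bar\jmath)$, and $0\le\mathsf K\le I$ by Theorem 3.1. Therefore

$$\begin{aligned}v-\operatorname{Var}_\pi(Pf)&=\int\pi(x)\operatorname{Var}_{P(x,\cdot)}(f)\,dx\ \ge\int\inf_{s}\int(f(y)-s)^2j(x,y)\,dy\,dx\\&=\langle f,(I-\mathsf K^2)f\rangle_{\bar\jmath}\ \ge\ \langle f,(I-\mathsf K)f\rangle_{\bar\jmath}=\mathcal E(f).\end{aligned}$$

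Let $u\ge0$ be bounded, with $\pi(u>0)\le a\le1/2$. Integrating the hypothesis over the level sets of $u^2$ and then applying Cauchy-Schwarz,

$$\omega(a)\pi(u^2)\le\tfrac12\iint|u(x)^2-u(y)^2|\,j(x,y)\,dx\,dy\le\big(2\,\mathcal E(u)\,\pi(u^2)\big)^{1/2}.$$

Thus $\mathcal E(u)\ge\omega(a)^2\pi(u^2)/2$.

If $v\ge8$, take $u=(f-v/4)_+$. Then $\pi(u>0)\le4/v$, $\pi(u^2)\ge\pi(f^2)-v/2\ge v/2$ and $\mathcal E(f)\ge\mathcal E(u)$, which gives the claim. If $v<8$, let $u_\pm$ be the positive and negative parts of $f$ minus a median. Then $\mathcal E(f)\ge\mathcal E(u_+)+\mathcal E(u_-)\ge\omega(1/2)^2v/2$. ■

## 4. Uniform Convergence in Polynomial Time

We need one isoperimetric constant. Let $\psi\ge1$ be the least number with the following property: for every log-concave probability density $\mu$ on $\mathbb R^n$ with covariance at most $s^2I$, and all sets $S_1,S_2$ at distance at least $r$,

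$$\mu\big((S_1\cup S_2)^c\big)\ge\frac{r}{\psi s}\min\{\mu(S_1),\mu(S_2)\}.\tag{11}$$

This is the KLS constant of Kannan *et al.* (1995). Up to absolute factors it agrees with the version defined by the Poincaré inequality (Milman (2009)). It is now known that $\psi\le C$ (Bizeul *et al.* (2026); see also Balasubramanian and Kasiviswanathan (2026)). We display $\psi$ in the theorems, so that the earlier bound $\psi\le C\sqrt{\log n}$ of Klartag (2023) may be used instead at the cost of logarithms.

**Condition B:** There are $b\ge0$ and a convex $W:\mathbb R^d\to(0,\infty]$ such that

$$e^{-b/\eta}W\le V\le W,\qquad \mathsf P(W(Z)\le1)\ge3/4,\quad Z\sim N(0,I_d).\tag{12}$$

The first requirement says that $\pi$ is a bounded perturbation of a κ-concave density, so it may have several modes. The second only concerns location and scale. It can always be met by translating, dilating and lowering $h$, because $W$ is bounded on some ball.

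The spread of the target is measured by the $n\times n$ matrix

$$\Lambda(W)=\int\tilde x\tilde x^{\mathsf T}\,W^{-n-2}\,dx\Big/\int W^{-n}\,dx.$$

The function $N_W$ is convex and positively homogeneous on $H$. So the probability density $\mu\propto e^{-N_W}$ on $H$ is log-concave, and

$$\int pp^{\mathsf T}\mu(dp)=n(n+1)\Lambda(W).\tag{13}$$

In particular, $\Lambda(W)$ is finite even when $\pi$ has no mean.

THEOREM 4.1. *Let $\nu=1$ and assume Condition B. Let $\sigma,R\ge1$ satisfy $\Lambda(W)\le\sigma^2I$ and $\operatorname{tr}\Lambda(W)\le R^2$. Then*

$$t_{\rm mix}(\varepsilon)\le Ce^{5b}d^2\big(\psi\sigma R+\psi^2\sigma^2\log(1/\varepsilon)\big).$$

The proof uses two lemmas, which hold under Condition B for every $0<\nu\le1$. Write $N=N_W$ and $\pi_W\propto W^{-\eta}$. From (12),

$$e^{-b}\pi_W\le\pi\le e^b\pi_W,\qquad m_V(H)\le e^bm_W(H).\tag{14}$$

Both lemmas rest on the following inequality. Let $\varrho$ be the product of $N(0,I_d)$ and the uniform law on $[1,2]$. Let $G=\{W\le1\}\times[1,2]$, so that $\varrho(G)\ge3/4$. Then for all $p\in H$ and $E\subseteq H$,

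$$\int_E\min\{e^{-N(p)},e^{-N(p')}\}\,g(p,p')\,dp'\ \ge\ c_\nu\,t^{\nu-1}e^{-N(p)}\,\varrho\big(G\cap(E-p)\big).\tag{15}$$

To prove (15), note that the convex set $\{W\le1\}$ has normal measure above $1/2$, and so contains the origin. Hence $N\le2$ on $G$. Since $N$ is subadditive, $N(p+w)\le N(p)+2$ for every $w\in G$.

It remains to show that $f_\nu(t,t')\ge c_\nu$ when $1\le t'-t\le2$. The function $F(u)e^{-u}(1+u)^{(\nu-1)/2}$ is positive and continuous on $[0,\infty)$, and has a positive limit at infinity. Therefore

$$f_\nu(t,t')\ge c_\nu\,t'^{\,\nu-1}(1+tt')^{(1-\nu)/2}e^{-(t'-t)^2/2}.$$

In the stated range $t'^2\le4(1+tt')$, and (15) follows.

The first lemma removes the dependence on the starting point. Put

$$M=2e^{b+2\eta+2}\,m_W(H)\,\sup\{t^{1-\nu}:N(z,t)\le2\eta+2\}.\tag{16}$$

LEMMA 4.2. *Suppose that $\operatorname{Var}_\pi(P^kf)\le\varepsilon^2$ for every probability density $f\le M$ with respect to $\pi$. Then $t_{\rm mix}(\varepsilon)\le k+C_\nu e^b\log(1/\varepsilon)$.*

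**Proof:** Fix $x\in\mathsf X$. Let $T$ be gamma with shape $\eta$ and rate $W(x)$, and let $w\sim\varrho$ be independent of $T$. By Theorem 3.1, (12) and (15),

$$P(x,A)\ge c_\nu e^{-b}\,\mathsf P\big(w\in G,\ T\tilde x+w\in\hat A\big).$$

The event $\{w\in G,\ TW(x)\le2\eta\}$ has probability at least $3/8$. Conditionally on it, $T\tilde x+w$ has a density at most $4/3$, supported in $\{N\le2\eta+2\}$. Let $\xi_x$ be the image of this conditional law under $(z,t)\mapsto z/t$. Comparing its density with (7) and using (14) gives $\xi_x\le M\pi$. Thus

$$P(x,\cdot)\ge\theta_1\xi_x,\qquad\theta_1=c_\nu e^{-b},\qquad x\in\mathsf X.$$

Split each transition according to this minorisation. The property of being at most $M\pi$ is preserved by mixtures and by $P$. So, apart from a component of mass $(1-\theta_1)^i$, the law $P^i(x,\cdot)$ is a multiple of a probability measure bounded by $M\pi$.

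Choose $i=\lceil\theta_1^{-1}\log(2/\varepsilon)\rceil$, so that the exceptional mass is at most $\varepsilon/2$. After $k$ further steps, the other component is within $\varepsilon/2$ of $\pi$ by Cauchy-Schwarz. ■

The second lemma bounds the flow out of a set. The division into three parts is due to Lovász and Simonovits (1993), and the treatment of small sets follows an idea of Bobkov (1999). For $\sigma,R\ge1$ put $s_1=n\psi\sigma$, $s_2=nR$ and

$$\mathcal I(a)=a\min\Big\{1,\ \max\Big\{\frac1{s_1},\frac{\log(e/a)}{s_2}\Big\}\Big\},\qquad\mathcal I(0)=0.$$

On $(0,1]$ the function $\mathcal I$ is increasing, and $\mathcal I(a)/a$ is nonincreasing and at least $1/s_1$.

LEMMA 4.3. *For each $A\subseteq\mathbb R^d$ there is a set $S_3\subseteq H$ such that*

*(i) $J_W(A,A^c)\ge c_\nu\,m_W(S_3)$;*

*(ii) if $\mu$ is any log-concave probability density on $H$ with $\int pp^{\mathsf T}d\mu\le2n^2\sigma^2I$ and $\int|p|^2d\mu\le2n^2R^2$, then*

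$$\mu(S_3)\ge c\,\mathcal I\big(\min\{\mu(\hat A),1-\mu(\hat A)\}\big).$$

**Proof:** Let $u(p)=\varrho(\hat A-p)$, and set

$$S_1=\{p\in\hat A:u(p)\ge\tfrac58\},\qquad S_2=\{p\in H\setminus\hat A:u(p)\le\tfrac38\},\qquad S_3=H\setminus(S_1\cup S_2).$$

For $p\in S_3$, the set of $w\in G$ for which exactly one of $p$ and $p+w$ lies in $\hat A$ has $\varrho$-measure at least $1/8$. Integrating (15) over $S_3$ and using the symmetry of $J_W$ proves (i).

Because $\hat A$ is a cone, for $0\le\delta\le1/2$ and $v\in\mathbb R^n$ we have

$$u((1-\delta)p+v)=\mathsf P\Big(p+\frac{w+v}{1-\delta}\in\hat A\Big),\qquad w\sim\varrho.$$

The law of $(w+v)/(1-\delta)$ is within $C(|v|+\delta\sqrt n)$ of $\varrho$ in total variation. This follows from Pinsker's inequality for the normal coordinates and a direct calculation for the uniform one. The values of $u$ on $S_1$ and $S_2$ differ by at least $1/4$. So there is an absolute $r\in(0,1/2]$ such that

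$$\big((1-\delta)S_1+v\big)\cap S_2=\emptyset\qquad\text{for }|v|\le r,\quad0\le\delta\le r/\sqrt n.\tag{17}$$

Replacing $A$ by $A^c$ interchanges $S_1$ and $S_2$, so in (ii) we may assume that $0<a=\mu(\hat A)\le1/2$. If $\mu(S_3)\ge a/2$ there is nothing to prove. Otherwise $a/2\le\mu(S_1)\le a$ and $\mu(S_2)\ge a/2$. Then (11), together with (17) for $\delta=0$, gives $\mu(S_3)\ge ca/s_1$.

Next let $B=\{p\in H:|p|\le3nR\}$ and $\delta=r/(3nR)$. Markov's inequality gives $\mu(B)\ge3/4$, and (17) gives $(1-\delta)S_1+\delta B\subseteq S_1\cup S_3$. By the Prékopa-Leindler inequality,

$$\mu(S_1)+\mu(S_3)\ge\mu(S_1)^{1-\delta}(3/4)^\delta\ge\mu(S_1)\Big(1+\delta\log\frac3{4a}\Big).$$

Hence $\mu(S_3)\ge ca\log(e/a)/s_2$, and (ii) follows. ■

**Proof of Theorem 4.1:** Since $\nu=1$, the measure $\mu=m_W/m_W(H)$ is log-concave. By (13) it satisfies the hypotheses of Lemma 4.3(ii), and $\mu(\hat A)=\pi_W(A)$.

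If $\pi(A)=a\le1/2$, then by (14) both $\pi_W(A)$ and $\pi_W(A^c)$ are at least $e^{-b}a$. Therefore

$$\frac{J_V(A,A^c)}{m_V(H)}\ge e^{-b}\frac{J_W(A,A^c)}{m_W(H)}\ge ce^{-b}\,\mathcal I(e^{-b}a)\ge\theta\,\mathcal I(a),\qquad\theta=ce^{-2b}.\tag{18}$$

The entropy of $\mu$ is $\log m_W(H)+n$. It is at most the entropy of the normal law with covariance $2n^2\sigma^2I$. Hence $\log M\le b+Cn\log(n\sigma)\le b+Cs_1s_2$.

Let $f\le M$ be a probability density with respect to $\pi$. Put $\ell_k=\log\operatorname{Var}_\pi(P^kf)$, so that $\ell_0\le\log M$. Lemma 3.3 and (18) give

$$\ell_{k+1}\le\ell_k-\frac{\theta^2}{4s_1^2}\quad\text{always},\qquad\ell_{k+1}\le\ell_k-\frac{\theta^2}{16}\min\Big\{1,\frac{\ell_k^2}{s_2^2}\Big\}\quad\text{if }\ell_k\ge3.$$

After $C\theta^{-2}(1+\log M)$ steps we therefore have $\ell_k\le\max\{s_2,3\}$.

From then on, as long as $\ell_k$ stays above $s_2/s_1+3$, its reciprocal increases by at least $\theta^2/(16s_2^2)$ per step. This stage lasts at most $C\theta^{-2}s_1s_2$ steps.

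A further $C\theta^{-2}s_1^2(s_2/s_1+\log(1/\varepsilon))$ steps give $\ell_k\le2\log\varepsilon$. The total is at most

$$C\theta^{-2}\big(b+s_1s_2+s_1^2\log(1/\varepsilon)\big),$$

and Lemma 4.2 completes the proof. ■

The spectral gap alone would give a burn-in of order $s_1^2\log M$, which is about $d^3$ when $\sigma$ is bounded. The improvement to $s_1s_2$ comes from the contraction allowed in (17), and that comes from the cone structure.

## 5. Using Fractional Degrees of Freedom for Heavier Tails

For tails heavier than Cauchy we take $\nu<1$. The factor $t^{\nu-1}$ in (7) then destroys log-concavity, but $m_W$ is still a mixture of log-concave measures.

Under Condition B there is always a finite $D\ge1$ with

$$W(x)\ge|\tilde x|/D\qquad\text{for all }x.\tag{19}$$

To see this, suppose that $W(x_0)=\delta<1$. Then $W\le2\delta$ on $(1-\delta)x_0+\delta\{W\le1\}$, so $\int W^{-\eta}\ge2^{-\eta}\delta^{-\nu}\operatorname{vol}\{W\le1\}$. Hence $\inf W>0$. Also, the convex set $\{W\le2\}$ has finite positive volume and so is bounded. Since $W(0)\le1$, convexity along rays gives at least linear growth.

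THEOREM 5.1. *Let $0<\nu<1$, and assume Condition B and (19). Let $\sigma\ge1$ satisfy $\Lambda(W+\lambda)\le\sigma^2I$ for all $\lambda\ge0$; one may always take $\sigma=D$. Then*

$$t_{\rm mix}(\varepsilon)\le C_\nu e^{5b}d^2\psi^2\sigma^2\big(d\log(nD)+\log(1/\varepsilon)\big).$$

**Proof:** We use the following classical comparison (Barlow and Proschan (1975), Chapter 4). If $t$ has a log-concave density on $(0,\infty)$ with mean $\bar t$, then the expectation of a convex function of $t$ is at most its value under the exponential law with that mean. In particular,

$$\operatorname{Var}t\le\bar t^{\,2},\qquad\mathsf Ee^{yt}\le(1-y\bar t)^{-1}\quad\text{for all real }y<1/\bar t.\tag{20}$$

Let $m^\lambda(dp)=e^{-N(p)-\lambda t}dp$ on $H$, and $\mu^\lambda=m^\lambda/m^\lambda(H)$. These measures are log-concave, and

$$\Gamma(1-\nu)\,m_W=\int_0^\infty m^\lambda\,\lambda^{-\nu}\,d\lambda.$$

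By (13) for $W+\lambda$, Lemma 4.3(ii) applies to every $\mu^\lambda$, with $R=\sqrt n\,\sigma$.

Fix $A$. Replacing it by $A^c$ if necessary, assume that $\mu^0(\hat A)\le1/2$. The map $\lambda\mapsto\mu^\lambda(\hat A)$ is continuous. Let $\lambda_*\in(0,\infty]$ be the first point at which it reaches $3/4$, and put

$$\mathcal H=\int_0^{\lambda_*}m^\lambda(\hat A)\,\lambda^{-\nu}\,d\lambda.$$

For $\lambda<\lambda_*$, Lemma 4.3(ii) gives $m^\lambda(S_3)\ge c\,m^\lambda(\hat A)/s_1$. Hence

$$\Gamma(1-\nu)\,m_W(S_3)\ge c\,\mathcal H/s_1.\tag{21}$$

We claim that $\Gamma(1-\nu)m_W(\hat A)\le5\mathcal H/\nu$. This is clear if $\lambda_*=\infty$. Otherwise

$$\tfrac34m^{\lambda_*}(H)=m^{\lambda_*}(\hat A)\le m^0(\hat A)\le\tfrac12m^0(H).$$

Thus $\mathsf Ee^{\lambda_*t}\ge3/2$ under $\mu^{\lambda_*}$. The $t$-marginal of $\mu^{\lambda_*}$ is log-concave, so by (20) its mean satisfies $\lambda_*\bar t\ge1/3$. Now (20) with $y=\lambda_*-\lambda$ gives

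$$m^\lambda(H)\le\frac{3\lambda_*}{\lambda}\,m^{\lambda_*}(H),\qquad\lambda\ge\lambda_*.$$

On the other hand, $m^\lambda(\hat A)$ decreases in $\lambda$, so $\mathcal H\ge\frac34m^{\lambda_*}(H)\lambda_*^{1-\nu}$. It follows that

$$\int_{\lambda_*}^\infty m^\lambda(\hat A)\,\lambda^{-\nu}\,d\lambda\le\frac3\nu\,m^{\lambda_*}(H)\,\lambda_*^{1-\nu}\le\frac{4\mathcal H}\nu,$$

which proves the claim.

By the claim, (21) and Lemma 4.3(i), every $A$ satisfies

$$J_W(A,A^c)\ge c_\nu\,m_W(H)\min\{\pi_W(A),\pi_W(A^c)\}/s_1.$$

As in (18), Lemma 3.3 then applies with the constant function $\omega=c_\nu e^{-2b}/s_1$.

Finally, (19) gives $N(p)\ge|p|/D\ge\|p\|_1/(D\sqrt n)$. So $m_W(H)\le\Gamma(\nu)(2D\sqrt n)^\eta$, and $t\le(2\eta+2)D$ in (16). Hence $\log M\le b+C_\nu n\log(nD)$, and Lemma 4.2 gives the result. ■

## 6. Choosing the Coordinates

We now show that good coordinates exist for every κ-concave target with $\kappa>-\infty$. We use Theorem 1.5 of Bizeul and Klartag (2025). It states that if $X$ is isotropic and log-concave in $\mathbb R^n$, $Z$ is standard normal in $\mathbb R^n$, and $\|\cdot\|$ is finite, nonnegative, convex and positively homogeneous, then

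$$\mathsf E\|Z\|\le C\psi\sqrt{\log n}\ \mathsf E\|X\|.\tag{22}$$

The same bound holds in lower dimensions, by appending independent normal coordinates. Put $\tau=c_0/(\psi\sqrt{\log n})$, where $c_0$ is a sufficiently small absolute constant.

THEOREM 6.1. *(i) Let $\pi$ be log-concave, with mean zero and covariance between $\tau^{-2}I$ and $L\tau^{-2}I$. Take $\nu=1$ and $V(x)=e^{-2}(\pi(0)/\pi(x))^{1/n}$. Then*

$$t_{\rm mix}(\varepsilon)\le C\psi^4L\big(d^{5/2}+d^2\log(1/\varepsilon)\big)\log n.$$

*(ii) Let $V$ be convex, and let $\mathsf E_*$ denote expectation under the density proportional to $V^{-n}$. One can choose $h$ and affine coordinates so that*

$$\mathsf E_*[1/V]=2,\qquad\mathsf E_*[X/V]=0,\qquad\mathsf E_*[XX^{\mathsf T}/V^2]=16\tau^{-2}I.\tag{23}$$

*With this choice, the bound in (i) holds with $L=1$ if $\nu=1$. If $\nu<1$, then*

$$t_{\rm mix}(\varepsilon)\le C_\nu\psi^4d^4\big(d\log n+\log(1/\varepsilon)\big)\log n.$$

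**Proof:** Let $X$ have a log-concave density proportional to $e^{-U}$ on $\mathbb R^l$, $l\le n$, with mean $\bar x$ and covariance $\Sigma$. Normalise $U$ so that $\inf U=0$. We first show that every centred normal vector $\zeta$ with covariance at most $\tau^2\Sigma$ satisfies

$$\mathsf P\big(U(\bar x+\zeta)\le2l\big)\ge0.9.\tag{24}$$

The entropy bound for log-concave densities states that $\mathsf EU(X)\le l$ (Bobkov and Madiman (2011)). By Jensen's inequality $U(\bar x)\le l$. The convex set $K=\{y:U(\bar x+y)\le2l\}$ therefore has the origin in its interior. Let $\|\cdot\|_K$ be its gauge.

If $y\notin K$, convexity shows that $ly/U(\bar x+y)\in K$. Hence $\|y\|_K\le1+U(\bar x+y)/l$ for all $y$, and $\mathsf E\|X-\bar x\|_K\le2$. Jensen's inequality and (22) give $\mathsf E\|\zeta\|_K\le Cc_0\le0.1$, and (24) follows from Markov's inequality.

(i) Apply (24) to $\pi$ with $\zeta=Z$. This gives Condition B with $W=V$ and $b=0$. Since $U(0)\le d$, we have $V\ge e^{-3}$, and so $\Lambda(V)\le e^6L\tau^{-2}I$. Now use Theorem 4.1 with $R=\sqrt n\,\sigma$.

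(ii) The argument for (19) shows that $\inf V>0$, so $V^{-n}$ is integrable. The expectations in (23) are multiples of moments of the log-concave density $\mu\propto e^{-N_V}$ on $H$, and so are finite. The three equations are met by choosing in turn $h$, the origin and a linear map.

Under (23), $\mu$ has mean $(0,2n)$, and its $z$-part has covariance $16n(n+1)\tau^{-2}I$. By (20), $\operatorname{Var}t\le4n^2$. Jensen's inequality gives $2nV(0)\le\int N_V\,d\mu=n$.

Apply (24) to $\mu$, with $\zeta$ of covariance $\frac n{n+1}\tau^2\Sigma$. Then $\zeta=(4nZ,\zeta_0)$, where $Z\sim N(0,I_d)$ and $\operatorname{Var}\zeta_0\le4n^2\tau^2$. With probability at least $0.8$, both $|\zeta_0|<2n$ and $N_V(4nZ,2n+\zeta_0)\le2n$. In that case subadditivity gives

$$4nV(Z)=N_V(4nZ,4n)\le2n+(2n-\zeta_0)V(0)\le4n.$$

So Condition B holds with $W=V$ and $b=0$. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal part. Hence $\Lambda(V)\le\sigma_0^2I$ with $\sigma_0^2=32\tau^{-2}$. For $\nu=1$, Theorem 4.1 now applies.

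For $\nu<1$, note that the uniform law on the convex set $\{N_V\le1\}$ has second moment matrix at most $\Lambda(V)$. A convex body in $\mathbb R^n$ with covariance at most $\sigma_0^2I$ lies within distance $(n+1)\sigma_0$ of its centroid (Kannan *et al.* (1995)). Our set contains every point $\tilde x/V(x)$ with $x\in\mathsf X$, so (19) holds with $D=(n+2)\sigma_0$. Apply Theorem 5.1 with $\sigma=D$. ■

## 7. Lower Bounds on the Mixing Time

We have two converse results, one for each term of (6).

Call a candidate law $Q$ *axial* if each $Q(x,\cdot)$ is invariant under the orthogonal maps that fix $x$. The candidate (4) is axial. So is every normal or $t$ candidate whose mean is a multiple of $x$ and whose scale matrix is a multiple of $I$, however these multiples depend on $x$ and $\pi$.

THEOREM 7.1. *Let $\pi$ be uniform on a cube centred at the origin. Let $P$ be any $\pi$-reversible chain obtained by accepting or rejecting an axial candidate. For all $d$ larger than an absolute constant,*

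$$t_{\rm mix}(\varepsilon)\ge\frac{c\,d^2}{\log^4d}\,\log\frac1{2\varepsilon}.$$

**Proof:** By rotation and scaling, take the cube to be $[-1,1]^d$. Let $\ell=40\log d$. Let $\mathcal T$ be the set of points of the cube having at least $\ell/2$ coordinates with $|x_i|\ge1-\ell/d$. A Chernoff bound gives $\pi(\mathcal T^c)\le d^{-5}$.

Fix $x\in\mathcal T$. The candidate can be written $Y=sx+\delta\sqrt d\,\Theta$, where $\Theta$ is uniform on the unit sphere of $x^\perp$ and independent of $(s,\delta)\in\mathbb R\times[0,\infty)$. Condition on $(s,\delta)$. If $\delta>1$, then $Y$ is outside the cube. Put $\delta_0=250\,d^{-1}\log^{3/2}d$.

Suppose first that $\delta_0\le\delta\le1$. Take $\xi\sim N(0,1)$ and $\chi\sim\chi_{d-1}$, independent of each other and of $\Theta$. Then

$$Y'=sx+\delta\big(\xi x/|x|+\chi\Theta\big)$$

has independent $N(sx_i,\delta^2)$ coordinates. The event $|\xi|+|\chi-\sqrt d|\le1/d$ is independent of $Y$ and has probability at least $c/d^2$. On this event $|Y'-Y|\le1/d$.

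Put $u=1+1/d$ and $w=(\ell+2)/d$. If the event occurs and $Y\in\mathcal T$, then all $|Y_i'|\le u$, and at least $\ell/2$ of them lie in $[u-w,u]$. Let

$$p_i=\mathsf P(|Y_i'|>u),\qquad q_i=\mathsf P(u-w\le|Y_i'|\le u).$$

We claim that $q_i\le p_i+1/d$. Write $\bar\Phi$ for the standard normal tail. If $a\ge3\sqrt{\log d}$, then $\bar\Phi(a-w/\delta)\le d^{-2}$. For smaller $a$ we have $\bar\Phi(a-w/\delta)\le2\bar\Phi(a)$, because the normal hazard rate at $y$ is at most $1+y_+$. Applying this with $a=(u\pm sx_i)/\delta$ proves the claim.

Weight each coordinate of $Y'$ by 2 if $|Y'_i|\in[u-w,u]$, by 0 if $|Y'_i|>u$, and by 1 otherwise. Markov's inequality for the product of the weights gives

$$\mathsf P(Y\in\mathcal T)\le Cd^2\,2^{-\ell/2}\prod_i(1-p_i+q_i)\le Cd^2\,2^{-\ell/2}\le d^{-5}.$$

Suppose next that $\delta<\delta_0$. By concentration on the sphere, with probability at least $1-d^{-5}$,

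$$\|Y-sx\|_\infty\le\delta_1:=Cd^{-1}\log^2d.$$

If also $Y\in\mathcal T$, then $\|x\|_\infty$ and $\|Y\|_\infty$ both lie in $[1-\ell/d,1]$. This forces $\big||s|-1\big|\le C\delta_1$, and hence $\big||Y_1|-|x_1|\big|\le C\delta_1$.

So in one stationary step the function $|x_1|$ changes by at most $C\delta_1$, except with probability $3d^{-5}$. Its variance is $1/12$. The norm of $P$ on mean-zero functions in $L^2(\pi)$ is therefore at least $1-C\delta_1^2$. By reversibility and interpolation between $L^1$ and $L^\infty$, the supremum in (2) is at least $\frac12(1-C\delta_1^2)^k$. ■

The restriction to axial candidates matters, since coordinatewise updates are much faster on a cube. The second result concerns only our own algorithm.

PROPOSITION 7.2. *For all large $d$ there is a target satisfying the hypotheses of Theorem 6.1(i) with $L=1$, for which the chain specified there has $t_{\rm mix}(1/4)\ge cd^{5/2}$.*

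**Proof:** Let $\tau X$ have independent coordinates, the first with density proportional to $e^{-\sqrt2|y|}$ and the others uniform on $[-\sqrt3,\sqrt3]$. Put

$$u(x)=x_1/|x|,\qquad\mathcal G=\{x\in\mathsf X:\tau|x_1|\le d,\ \tau|x|\ge\sqrt d/2\},$$

with $u(0)=0$. Then $\pi(\mathcal G^c)\le Ce^{-cd}$, and $V\le1$ on $\mathcal G$.

We have $u(Y)=u(x+Z/T)$, $|\nabla u|\le1/|x|$ and $\|\nabla^2u\|\le C/|x|^2$. For $x\in\mathcal G$, the three bounds

$$T\ge d/2,\qquad|Z|\le2\sqrt d,\qquad|x|\,|\nabla u(x)\cdot Z|\le4\sqrt{\log d}$$

hold together with probability at least $1-d^{-4}$. Since $\tau\sqrt{\log d}\le C$, Taylor's formula then gives $|u(Y)-u(x)|\le\Delta:=Cd^{-3/2}$.

Let $P'$ be the reversible chain obtained from $P$ by rejecting all moves that change $u$ by more than $\Delta$. Let $A=\{x\in\mathsf X:\tau x_1\ge\sqrt d\}$ and $B=\{u\le1/4\}$. Then $\pi(A)=\frac12e^{-\sqrt{2d}}$, $\pi(B)\ge1/2$, and $u\ge1/2$ on $A$. So $P'$ needs at least $1/(4\Delta)$ steps to pass from $A$ to $B$.

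We use the identity of Carne (1985), $P'^k=\mathsf E\,\mathcal C_{|S_k|}(P')$, where $S_k$ is simple random walk and the $\mathcal C_i$ are the Chebyshev polynomials. Each $\mathcal C_i(P')$ is a contraction on $L^2(\pi)$, and the terms with $|S_k|<1/(4\Delta)$ do not connect $A$ to $B$. Starting from $\pi(\cdot\mid A)$, the chain $P'$ is therefore in $B$ at time $k$ with probability at most

$$\pi(A)^{-1/2}\,\mathsf P\big(|S_k|\ge1/(4\Delta)\big)\le3\exp\big(\sqrt d-cd^3/k\big).$$

This tends to zero uniformly for $k\le c'd^{5/2}$, if $c'$ is small.

From the same initial law, $P$ and $P'$ can be coupled to agree for $k$ steps, except with probability $k(\pi(\mathcal G^c)/\pi(A)+d^{-4})$. This also tends to zero. Since $\pi(B)\ge1/2$, the result follows. ■

## 8. Log-Concave and Polynomial Examples

Table 1 collects the upper bounds, with $\psi\le C$ and $n=d+1$.

*Table 1.* Worst-case mixing times for the candidate (4), with the stated scaling and tuning.

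| Target | $\nu$ | Order of the bound on $t_{\rm mix}(\varepsilon)$ | Reference |
|---|---|---|---|
| $\pi(x)(1+\lvert x\rvert)^{d+\nu}$ bounded | $\le1$ | Finite | Theorem 3.2 |
| Log-concave, $L=1$ | $1$ | $(d^{5/2}+d^2\log\frac1\varepsilon)\log n$ | Theorem 6.1(i) |
| $\pi^{-1/(d+1)}$ convex, (23) | $1$ | $(d^{5/2}+d^2\log\frac1\varepsilon)\log n$ | Theorem 6.1(ii) |
| $\pi^{-1/(d+\nu)}$ convex, (23) | Fixed, $<1$ | $d^4(d\log n+\log\frac1\varepsilon)\log n$ | Theorem 6.1(ii) |
| $t$ with $\gamma\ge1$ degrees of freedom | $1$ | $d^{5/2}+d^2\log\frac1\varepsilon$ | Example 1 |
| $t$ with fixed $\gamma<1$ | $\gamma$ | $d^3\log n+d^2\log\frac1\varepsilon$ | Example 2 |

**Example 1: The $t$ distribution with $\gamma\ge1$.** Let $\pi(x)\propto(\gamma+|x|^2)^{-(d+\gamma)/2}$. Take $\nu=1$ and

$$V(x)=\Big(\frac{\gamma+|x|^2}{\gamma+4d}\Big)^{a/2},\qquad a=\frac{d+\gamma}n\ge1.$$

This function is convex, and $V(Z)\le1$ when $|Z|^2\le4d$. So Condition B holds with $b=0$.

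For $X\sim\pi$ put $B=(\gamma+d)/(\gamma+|X|^2)$. Then $V(X)^{-2}\le e^3B^a$, and $\gamma B/(\gamma+d)$ has the beta law with parameters $\gamma/2$ and $d/2$. We have $\mathsf EB^a\le e^2$. For $\gamma\ge d$ this follows from $B\le1+d/\gamma$, and for $\gamma<d$ from $a<2$ and $\mathsf EB^2\le3$.

The variable $|X|^2B=\gamma+d-\gamma B$ has mean $d$ and decreases in $B$. Hence $\mathsf E|X|^2B^a\le d\,\mathsf EB^{a-1}\le e^2d$. By symmetry $\Lambda(V)\le e^5I$, and Theorem 4.1 gives the tabulated bound with a constant independent of $\gamma$.

**Example 2: The $t$ distribution with $\gamma<1$.** Let $\pi(x)\propto|\tilde x|^{-(d+\gamma)}$. Take $\nu=\gamma$ and $V(x)=|\tilde x|/D$ with $D=2\sqrt n$. Condition B holds with $b=0$ by Markov's inequality.

By symmetry $\Lambda(V+\lambda)$ is diagonal, and its first $d$ entries are at most $D^2/d\le8$. By (13), its last entry is proportional to the second moment of $t$ under $\mu^\lambda$, which decreases in $\lambda$. At $\lambda=0$ this entry is $D^2/n=4$, because $e^{-|p|/D}$ is rotation invariant. So Theorem 5.1 applies with $\sigma^2=8$.

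**Example 3: The targets of Stramer and Tweedie (1999).** Their logistic regression posterior and their two-dimensional quartic density are log-concave. Their density $(2+|x|^2)^{-2}$ on $\mathbb R^2$ has $\pi^{-1/3}$ convex. Theorem 6.1 covers all three after an affine change of variables, and it covers logistic regression with a normal prior and any number of covariates. Their bimodal target is within a constant factor of $(5+x^2)^{-3}$, so Theorem 4.1 applies to it for small $h$, although the factor $e^{5b}$ is then large.
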